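\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title{Optimal execution with irregular time-varying impact:\\ thresholds for well-posedness and price manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the risk-neutral liquidation of one asset in the Almgren--Chriss model with bounded measurable impact coefficients, the temporary one being bounded away from zero. To any bound $\omega$ on the fall of permanent impact over windows of given length we associate an eigenvalue $\Lambda$. In continuous time, the problem is well-posed if $\Lambda<4$, and the optimal sell program never buys if $\Lambda\le1$. For $\Lambda<4$ we also bound the optimal cost from below, which gives a condition excluding negative costs. If $\omega$ is concave and does not exceed the initial permanent impact, each condition is necessary and sufficient for its conclusion to hold for all profiles obeying the bound. A linear $\omega$ gives back the well-posedness criterion of Palmari, Lillo and Eisler and settles the gap they left between weak and strong well-posedness. In discrete time we prove corresponding conditions for well-posedness and monotonicity, and a criterion that contains their B-matrix condition. The continuous time sufficient conditions extend to bounded random impact and adapted strategies.
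\end{abstract}

\noindent\emph{Keywords:} Market impact, Optimal execution, Price manipulation, Lyapunov inequality.

\section{Introduction}

An investor who sells a large position moves the price against herself. In the model of \citet{AC} this cost has two linear components: a temporary impact $\eta$, paid on the current trade, and a permanent impact $\theta$, which shifts all later prices. Both vary during the day. When $\theta$ falls, it may pay to push the price up by buying and to sell afterwards. An optimal sell program may then contain purchases, which is the \emph{transaction-triggered price manipulation} of \citet{ASS}. A larger fall can make the cost negative, or destroy the optimum altogether.

Time-dependent liquidity was studied in discrete time by \citet{HS}, and in order books with resilience by \citet{FSU} and \citet{AI}. For random coefficients, liquidation problems are usually solved through backward equations with singular terminal value, see \citet{AJK} and \citet{AKPP}.

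The closest work to ours is \citet{PLE}, hereafter PLE. For continuously differentiable coefficients on $[0,T]$ they set
\begin{equation}\label{eq:gamma}
\bar\eta=\inf_t\eta_t,\qquad \bar\theta=\sup_t(-\dot\theta_t)^+,\qquad \gamma=\bar\theta/(2\bar\eta),
\end{equation}
and prove well-posedness when $\sqrt\gamma\,T<\pi$, assuming uniqueness of the solution (their Proposition 11). In discrete time they exclude purchases when the impact matrix is a B-matrix (their Proposition 4), which on fine grids leads to $\sqrt\gamma\,T\le\sqrt2$. In their Section 3.3 they ask for sharper criteria and for the gap between these two conditions to be narrowed. Moreover, $\gamma$ is infinite as soon as $\theta$ has a downward jump, however small, and it is large for a noisy estimate of $\theta$.

In this paper we replace the bound on the derivative by an arbitrary bound $\omega(h)$ on the fall of $\theta$ over windows of length $h$. Lengths are measured on a clock that runs at least at speed $1/(2\eta_t)$. The coefficients need only be bounded and measurable, with $\bar\eta>0$. Let $\Lambda$ be the largest eigenvalue of the kernel $\omega(\min(x,y))$. We show that $\Lambda<4$ gives well-posedness and that $\Lambda\le1$ excludes purchases. For $\Lambda<4$, a third condition $\theta_0\ge\Gamma$, with $\Gamma$ computed from $\omega$, excludes negative costs. For every concave $\omega\le\theta_0$, none of these conditions can be weakened on the class of profiles obeying the bound. For linear $\omega$ one has $\Lambda=4\gamma T^2/\pi^2$. The criterion of PLE is thus a special case, and the sharp replacement for their $\sqrt2$ is $\pi/2$.

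Mathematically, these are questions about the equation $(2\eta\dot\zeta)^{\cdot}=\dot\theta\zeta$, whose potential is here a distribution of arbitrary sign. For a single smooth profile, well-posedness is equivalent to disconjugacy, see \citet{Coppel}. Two instances of the constants $1$ and $4$ are classical. Linear $\omega$ corresponds to the Wirtinger inequalities. Constant $\omega$ corresponds to Lyapunov's inequality and its versions for sign-changing potentials by \citet{Kwong}, \citet{HK} and \citet{BH}. \citet{BS} compare a potential with its rearrangements. This involves its integrals over all sets of a given measure, whereas we use only intervals. Our treatment of level sets is inspired by Korneichuk's $\Sigma$-rearrangement, and our worst profiles are modelled on the extremal functions of the Korneichuk--Stechkin lemma, see \citet{Korn}. To our knowledge, the threshold $4$ for general $\omega$, its discrete counterpart and the sharp cost bound are new.

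Section \ref{sec:model} introduces the model and gives the discrete time results. Section \ref{sec:CT} contains the main results, Propositions \ref{prop:main} and \ref{prop:sharp}, and the extension to random impact. Section \ref{sec:ex} evaluates the thresholds in examples, and Section \ref{sec:concl} concludes. The propositions are proved in the Appendix.

\section{The impact model and the execution problem}\label{sec:model}

A risk-neutral trader must sell $Q>0$ shares and may buy along the way. Her inventory is $\zeta$ and her expected cost is $\C$. Coefficients and strategies are deterministic, except in Section \ref{sec:random}. A \emph{round trip} is an inventory path that starts and ends at zero.

\begin{definition}
The problem is \emph{well-posed} if $\C$ has exactly one minimizer $\zeta^\star$ among liquidation strategies. It is \emph{strongly well-posed} if, in addition, $\zeta^\star$ is non-increasing. A \emph{price manipulation} is a liquidation strategy with $\C<0$.
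\end{definition}

Stability of the minimizer is then automatic, see Lemma \ref{lem:basic}. PLE call a problem weakly well-posed if it is well-posed but not strongly so.

\subsection{The discrete time framework}

There are $N\ge2$ trades $\xi_i=\zeta_i-\zeta_{i-1}$, with $\zeta_0=Q$ and $\zeta_N=0$. Trade $i$ is executed at the price $S_{i-1}+\eta_i\xi_i$, and $S_i-S_{i-1}$ is $\theta_i\xi_i$ plus centered noise. Hence $\C=\frac12\xi^\top A\xi$, where $A_{ii}=2\eta_i$ and $A_{ij}=\theta_{i\wedge j}$ for $i\ne j$. With $d_i=2\eta_i-\theta_i$,
\begin{equation}\label{eq:DT}
2\C=\sum_{i=1}^N\bigl(d_i\xi_i^2+\theta_i(\zeta_{i-1}^2-\zeta_i^2)\bigr)
=\theta_1\zeta_0^2+\sum_{i=1}^Nd_i\xi_i^2-\sum_{i=1}^{N-1}(\theta_i-\theta_{i+1})\zeta_i^2 .
\end{equation}
Define the drawdown of permanent impact and an associated $N\times N$ matrix by
\[
D_i=\max_{k\le i}\theta_k-\theta_i,\qquad Z=\diag(d_1,\dots,d_N)-(D_{i\wedge j})_{i,j}.
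\]
Following \citet{Pena}, $A$ is a \emph{B-matrix} if the mean of each row is positive and exceeds every off-diagonal entry of that row.

\begin{proposition}\label{prop:Z}
\begin{enumerate}
\item[(a)] If all $d_i>0$ and $Z$ is positive semidefinite, the problem is strongly well-posed.
\item[(b)] If all $d_i>0$, $\theta_1=\max_i\theta_i$ and the problem is strongly well-posed, then $Z$ is positive semidefinite.
\item[(c)] If $A$ is a B-matrix and $\theta_N\le\theta_{N-1}$, the hypotheses of (a) hold.
\end{enumerate}
\end{proposition}

Since $\theta_N$ does not appear in $A$, the normalization in (c) costs nothing, and (a) contains the B-matrix criterion of PLE. The improvement can be large. If $\theta_i=\theta_1-\Delta$ for all $i\ge2$, with $\Delta>0$, then (a) requires $\Delta\sum_{i\ge2}1/d_i\le1$. The B-matrix condition requires $\Delta(N-1)\max_{i\ge2}1/d_i<1$.

Next fix $d>0$ and $0=\omega_0\le\omega_1\le\dots\le\omega_{N-1}$, and consider all coefficients with
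\begin{equation}\label{eq:DTclass}
d_i\ge d,\qquad \theta_i-\theta_j\le\omega_{j-i}\qquad(1\le i\le j\le N).
\end{equation}
Define two $(N-1)\times(N-1)$ matrices by $\Omega_{jk}=\omega_{j\wedge k}$ and $M_{jk}=(2-|j-k|)^+$.

\begin{proposition}\label{prop:DT}
\begin{enumerate}
\item[(a)] If $dI-\Omega$ is positive semidefinite, every problem satisfying \eqref{eq:DTclass} is strongly well-posed.
\item[(b)] If $dM-\Omega$ is positive definite, every problem satisfying \eqref{eq:DTclass} is well-posed.
\end{enumerate}
If the sequence $(\omega_k)$ is concave, the converses of (a) and (b) also hold.
\end{proposition}

\begin{example}[Bounded fall per period]
Let $\omega_k=bk$ with $b>0$. The worst profile found in the proof is then linear, and both conditions reduce to eigenvalues of second difference matrices. They read
\[
\text{(a)}\quad \frac bd\le4\sin^2\frac{\pi}{4N-2},\qquad\qquad
\text{(b)}\quad \frac bd<4\sin^2\frac{\pi}{2N}.
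\]
For the same profile, $A$ is a B-matrix only when $b/d<2/(N(N-1))$.
\end{example}

\subsection{The continuous time framework}

Let $\theta\ge0$ and $\eta$ be bounded Borel functions on $[0,T]$ with $\bar\eta=\inf\eta>0$. The price follows $dS_t=\theta_t\dot\zeta_t\,dt+\sigma\,dW_t$, and trades are executed at $S_t+\eta_t\dot\zeta_t$. The trader minimizes
\begin{equation}\label{eq:cost}
\C(\zeta)=\int_0^T\bigl(\eta_t\dot\zeta_t^2-\theta_t\zeta_t\dot\zeta_t\bigr)dt
\quad\text{over}\quad
\Xi(Q)=\{\zeta\in H^1(0,T):\zeta_0=Q,\ \zeta_T=0\}.
\end{equation}
Along a minimizer, $2\eta_t\dot\zeta_t-\theta_t\zeta_t+\int_0^t\theta\dot\zeta$ is constant. For $C^1$ coefficients the minimizer is therefore $C^2$, as PLE require.

\begin{definition}
A \emph{clock} is a Lipschitz function $c$ on $[0,T]$ with $c_0=0$ and $\dot c_t\ge1/(2\eta_t)$ almost everywhere. We write $L=c_T$. A \emph{modulus} is a non-decreasing function $\omega:[0,L]\to[0,\infty)$ with $\omega(0)=0$. It is a \emph{decay modulus of $\theta$} if
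\begin{equation}\label{eq:mod}
\theta_s-\theta_t\le\omega(c_t-c_s)\qquad(0\le s\le t\le T).
\end{equation}
\end{definition}

The main examples are the \emph{calendar clock} $c_t=t/(2\bar\eta)$ and the \emph{liquidity clock} $c_t=\int_0^tds/(2\eta_s)$. A modulus, even a concave one, may jump at $0$, so every bounded $\theta$ has a decay modulus. Increases of $\theta$ are not restricted by \eqref{eq:mod}.

\section{Well-posedness in continuous time}\label{sec:CT}

\subsection{Existence, uniqueness and price manipulation}

Let $\mathcal H=\{f\in H^1(0,L):f(L)=0\}$. For $f\in\mathcal H$ and $r\in[0,L]$ put
\begin{align}
P(f)&=\int_0^L\omega\,(-f^2)'\,dx=\int_0^L\!\!\int_0^L\omega(x\wedge y)f'(x)f'(y)\,dx\,dy,\label{eq:P}\\
F_r(f)&=4\int_0^rf'^2\,dx+\int_r^Lf'^2\,dx.\nonumber
\end{align}
The second form of $P$ follows from $f(x)=-\int_x^Lf'$. Our conditions involve two numbers that depend only on $\omega$ and $L$:
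\begin{align*}
\Lambda&=\max\Bigl\{P(f):f\in\mathcal H,\ \int_0^Lf'^2=1\Bigr\},\\
\Gamma&=\sup\bigl\{P(f)-F_r(f):0\le r<L,\ f\in\mathcal H\text{ non-increasing},\ f(r)=1\bigr\}.
\end{align*}
Thus $\Lambda$ is the largest eigenvalue of the kernel $\omega(x\wedge y)$ on $L^2(0,L)$. Writing $P(f)=\int_0^\infty(\int_{\{\omega>\lambda\}}f')^2d\lambda$ shows that $P$ is positive semidefinite and that $\Lambda\le\int_0^L\omega$.

\begin{proposition}\label{prop:main}
Let $\omega$ be a decay modulus of $\theta$ for some clock.
\begin{enumerate}
\item[(a)] Every round trip $\phi$ satisfies $\C(\phi)\ge(1-\Lambda/4)\int_0^T\eta\dot\phi^2$. If $\Lambda<4$, the problem is well-posed and $\zeta^\star\ge0$.
\item[(b)] If $\Lambda<4$, then $\Gamma\le4\omega(L)/(4-\Lambda)$ and
\[
\C(\zeta^\star)\ge\tfrac12(\theta_0-\Gamma)Q^2 .
\]
In particular, there is no price manipulation if also $\theta_0\ge\Gamma$.
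\item[(c)] If $\Lambda\le1$, the problem is strongly well-posed.
\end{enumerate}
\end{proposition}

The difficulty is that $\theta$ may fall and recover many times, and a strategy may try to profit from each fall. The proof compares any such strategy with one that buys during a single period and then sells.

\subsection{Sharpness of the thresholds}

\begin{proposition}\label{prop:sharp}
Fix $\eta$, its liquidity clock, a concave modulus $\omega$ and a number $\theta_0\ge\omega(L)$. Let $\mathcal K$ be the class of permanent impacts with initial value $\theta_0$ and decay modulus $\omega$.
\begin{enumerate}
\item[(a)] The problem is well-posed for all $\theta\in\mathcal K$ if and only if $\Lambda<4$.
\item[(b)] If $\Lambda<4$, then $\inf_{\theta\in\mathcal K}\min_{\Xi(Q)}\C=\frac12(\theta_0-\Gamma)Q^2$. In that case, no $\theta\in\mathcal K$ admits price manipulation if and only if $\theta_0\ge\Gamma$.
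\item[(c)] The problem is strongly well-posed for all $\theta\in\mathcal K$ if and only if $\Lambda\le1$.
\end{enumerate}
The same statements hold if $\mathcal K$ is restricted to non-increasing profiles.
\end{proposition}

Since $\Lambda$ is proportional to the amplitude of $\omega$, the critical amplitudes in (a) and (c) differ by a factor of exactly four, whatever the concave shape of $\omega$. The worst profiles are different: for (c) the steepest fall comes at the opening, and for (a) it comes halfway through on the liquidity clock.

\subsection{Monotonicity and the drawdown}

When the whole profile is known, Proposition \ref{prop:main}(c) can be refined in the spirit of the disfocality tests of \citet{Kwong} and \citet{BH}. Let
\[
D_t=\sup_{s\le t}\theta_s-\theta_t,\qquad
\rho=\sup\Bigl\{\int_0^T\!\!\int_0^TD_{s\wedge t}v_sv_t\,ds\,dt:\int_0^T2\eta v^2=1\Bigr\}.
\]

\begin{proposition}\label{prop:rho}
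If $\rho\le1$, the problem is strongly well-posed. The converse holds if $\theta$ is continuous at $0$ and $\theta_t\le\theta_0$ for all $t$. Moreover, $\rho\le\Lambda$ for every decay modulus of $\theta$, and $\rho\le1$ whenever
\begin{equation}\label{eq:row}
2\eta_t\ge\int_0^TD_{s\wedge t}\,ds\qquad\text{for all }t.
\end{equation}
\end{proposition}

For decreasing $C^1$ profiles, the right side of \eqref{eq:row} equals $\int_0^t(T-s)(-\dot\theta_s)ds$. So \eqref{eq:row} is the admissibility inequality that PLE derive from the B-matrix property (their Proposition 6). It is a row sum bound for $\rho$, and for such profiles $\rho\le1$ is the exact condition.

\begin{remark}[Sampling]
Use the calendar clock and sample as PLE do: the coefficients of period $i$ are $\theta_t$ and $N\eta_t/T$ at $t=(i-1)T/N$. Put $\ell=L/N$ and suppose that $\Lambda+\ell\sup\theta<1$. Then \eqref{eq:DTclass} holds with $\omega_k=\omega(k\ell)$ and $d=1/\ell-\sup\theta>\Lambda/\ell$. Take $f'=|x_k|$ on $[k\ell,(k+1)\ell)$ for $1\le k<N$, and $f'=0$ on $[0,\ell)$. Then $\ell^2x^\top\Omega x\le P(f)\le\Lambda\ell|x|^2$, so Proposition \ref{prop:DT}(a) applies. Hence $\Lambda<1$ gives strong well-posedness on all sufficiently fine grids.
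\end{remark}

\subsection{Random impact}\label{sec:random}

Take a filtration satisfying the usual conditions, with $\mathcal F_0$ trivial. Let $\theta$ and $\eta$ be progressively measurable, with $\theta$, $\eta$ and $1/\eta$ non-negative and bounded by a constant. The trader minimizes $\E\,\C(\zeta)$ over adapted $\zeta$ with paths in $\Xi(Q)$ and $\E\int_0^T\dot\zeta^2<\infty$. It is then enough to control the expected fall of $\theta$.

\begin{proposition}\label{prop:random}
Let $c$ be a deterministic function that is almost surely a clock, and let $\omega$ be a modulus such that
\begin{equation}\label{eq:stop}
\E[\theta_\sigma-\theta_\tau]\le\E[\omega(c_\tau-c_\sigma)]
\qquad\text{for all stopping times }\sigma\le\tau\le T.
\end{equation}
If $\Lambda<4$, there is a unique optimal strategy, and its expected cost is at least $\frac12(\theta_0-\Gamma)Q^2$. If $\Lambda\le1$, it is almost surely non-increasing.
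\end{proposition}

For instance, \eqref{eq:stop} holds if $\theta$ is a bounded right-continuous martingale plus a process whose paths satisfy \eqref{eq:mod}.

\section{Examples}\label{sec:ex}

\begin{example}[Bounded rate of decrease]
In the setting of \eqref{eq:gamma} with $\bar\theta>0$, use the calendar clock and $\omega(h)=\beta^2h$, where $\beta^2=2\bar\eta\bar\theta$. Then $\beta L=\sqrt\gamma\,T$ and $P(f)=\beta^2\int f^2$, so $\Lambda=4\gamma T^2/\pi^2$. The profiles that prove Proposition \ref{prop:sharp}(b) all coincide with the linear one. For $\beta L<\pi$ its optimal inventory is $Q\sin(\beta(L-c_t))/\sin(\beta L)$, which gives $\Gamma=-\beta\cot(\beta L)$. We obtain
\begin{center}
\begin{tabular}{ll}
well-posedness & if $\sqrt\gamma\,T<\pi$,\\
no price manipulation & if also $\theta_0+2\bar\eta\sqrt\gamma\cot(\sqrt\gamma\,T)\ge0$,\\
strong well-posedness & if $\sqrt\gamma\,T\le\pi/2$.
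\end{tabular}
\end{center}
PLE found the value $\pi/2$ for linear $\theta$ and constant $\eta$. Here it holds for all profiles.
\end{example}

\begin{example}[Bounded total fall]\label{ex:jump}
Let $\omega(h)=\Delta$ for $h>0$. Then $P(f)=\Delta f(0)^2$ and $\Lambda=\Delta L$. Given $f(0)=z\ge1$ and $f(r)=1$, the least value of $F_r(f)$ over $f$ and $r$ is $(2z-1)^2/L$, by the Cauchy--Schwarz inequality. Maximizing over $z$ gives
\[
\Gamma=\Delta-\frac1L\quad(\Delta L\le2),\qquad
\Gamma=\frac{\Delta}{4-\Delta L}\quad(2\le\Delta L<4).
\]
Suppose now only that permanent impact is largest at the opening, $0\le\theta_t\le\theta_0$. Take $\Delta=\theta_0$ and set
\[
X=\theta_0\int_0^T\frac{dt}{2\eta_t}.
\]
The problem is strongly well-posed if $X\le1$, free of price manipulation if $X\le3$, and well-posed if $X<4$. The constants $1$, $3$ and $4$ are best possible.
\end{example}

\begin{example}[H\"older profiles]
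Let $\omega(h)=Kh^\alpha$ with $K>0$ and $0<\alpha\le1$. The maximizer defining $\Lambda$ is the positive solution of $\Lambda f''+\alpha Kx^{\alpha-1}f=0$ with $f'(0)=f(L)=0$. This equation reduces to Bessel's, and
\[
\Lambda=\frac{4\alpha KL^{1+\alpha}}{(1+\alpha)^2j^2},
\]
where $j$ is the first positive zero of $J_{-1/(1+\alpha)}$. For $\alpha<1$ this covers nowhere differentiable profiles.
\end{example}

\begin{example}[Exponential profiles]
PLE study $\theta_t=\theta_0e^{-\alpha_pt}$ and $\eta_t=\kappa\theta_0e^{-\alpha_{tp}t}$ on $[0,1]$, where their condition reads $\alpha_p<2\kappa\pi^2e^{-\alpha_{tp}}$. Example \ref{ex:jump} applies with $X=(e^{\alpha_{tp}}-1)/(2\kappa\alpha_{tp})$, which does not depend on $\alpha_p$. For $\kappa=\alpha_{tp}=1$ we have $X<0.86$, so the problem is strongly well-posed for every $\alpha_p\ge0$. The earlier condition gives well-posedness only for $\alpha_p<2\pi^2/e\approx7.26$.
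\end{example}

\section{Conclusion}\label{sec:concl}

Well-posedness and absence of manipulation can be certified from a bound on how far permanent impact falls over windows of each length. This requires no estimate of a derivative, and it allows jumps and rough fluctuations. For concave bounds the thresholds are exact in the sense of Propositions \ref{prop:DT} and \ref{prop:sharp}.

This exactness concerns classes of profiles. An individual profile may behave well beyond the thresholds, and necessity for a single profile is proved only in Propositions \ref{prop:Z}(b) and \ref{prop:rho}. For non-concave bounds we have proved sufficiency only. Cross-impact and nonlinear impact are not treated.

\begin{thebibliography}{99}\small
\bibitem[Ackermann et al.(2026)]{AKPP} J. Ackermann, T. Kruse, P. Petrov and A. Popier. Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint. arXiv:2601.03747, 2026.
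\bibitem[Alfonsi and Infante Acevedo(2014)]{AI} A. Alfonsi and J. Infante Acevedo. Optimal execution and price manipulations in time-varying limit order books. \emph{Appl. Math. Finance} 21, 201--237, 2014.
\bibitem[Alfonsi et al.(2012)]{ASS} A. Alfonsi, A. Schied and A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.} 3, 511--533, 2012.
\bibitem[Almgren and Chriss(2001)]{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3, 5--39, 2001.
\bibitem[Ankirchner et al.(2014)]{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse. BSDEs with singular terminal condition and a control problem with constraints. \emph{SIAM J. Control Optim.} 52, 893--913, 2014.
\bibitem[Beesack and Schwarz(1956)]{BS} P. R. Beesack and B. Schwarz. On the zeros of solutions of second-order linear differential equations. \emph{Canad. J. Math.} 8, 504--515, 1956.
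\bibitem[Brown and Hinton(1997)]{BH} R. C. Brown and D. B. Hinton. Opial's inequality and oscillation of 2nd order equations. \emph{Proc. Amer. Math. Soc.} 125, 1123--1129, 1997.
\bibitem[Coppel(1971)]{Coppel} W. A. Coppel. \emph{Disconjugacy}. Lecture Notes in Mathematics 220, Springer, 1971.
\bibitem[Fruth et al.(2014)]{FSU} A. Fruth, T. Sch\"oneborn and M. Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. \emph{Math. Finance} 24, 651--695, 2014.
\bibitem[Hardy et al.(1952)]{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.
\bibitem[Harris and Kong(1995)]{HK} B. J. Harris and Q. Kong. On the oscillation of differential equations with an oscillatory coefficient. \emph{Trans. Amer. Math. Soc.} 347, 1831--1839, 1995.
\bibitem[Huberman and Stanzl(2005)]{HS} G. Huberman and W. Stanzl. Optimal liquidity trading. \emph{Rev. Finance} 9, 165--200, 2005.
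\bibitem[Korneichuk(1991)]{Korn} N. Korneichuk. \emph{Exact Constants in Approximation Theory}. Cambridge University Press, 1991.
\bibitem[Kwong(1981)]{Kwong} M. K. Kwong. On Lyapunov's inequality for disfocality. \emph{J. Math. Anal. Appl.} 83, 486--494, 1981.
\bibitem[Leoni(2017)]{Leoni} G. Leoni. \emph{A First Course in Sobolev Spaces}, 2nd edition. American Mathematical Society, 2017.
\bibitem[Palmari et al.(2024)]{PLE} G. Palmari, F. Lillo and Z. Eisler. Optimal execution in a time-varying environment: well-posedness and price manipulation. arXiv:2410.04867, 2024. Numbering refers to the version with this title.
\bibitem[Pe\~na(2001)]{Pena} J. M. Pe\~na. A class of P-matrices with applications to the localization of the eigenvalues of a real matrix. \emph{SIAM J. Matrix Anal. Appl.} 22, 1027--1037, 2001.
\bibitem[Ryff(1970)]{Ryff} J. V. Ryff. Measure preserving transformations and rearrangements. \emph{J. Math. Anal. Appl.} 31, 449--458, 1970.
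\end{thebibliography}

\appendix
\section{Proofs}

The proof of Proposition \ref{prop:Z} uses Proposition \ref{prop:rho}. The continuous time proofs use no discrete time result.

\subsection{Discrete time impact model}

\subsubsection{Proof of Proposition \ref{prop:Z}}

(a) and (b). Consider the continuous time problem on $[0,N]$ with permanent impact $\theta_i$ and temporary impact $d_i/2$ on $[i-1,i)$, extended by continuity at $N$. Twice its cost is
\[
\sum_id_i\int_{i-1}^i\dot\zeta^2\,dt+\sum_i\theta_i(\zeta_{i-1}^2-\zeta_i^2).
\]
For given values at the integers, this is minimized only by linear interpolation, where it equals \eqref{eq:DT}. The minimizers of the two problems therefore correspond. The kernel $D_{s\wedge t}$ equals $D_{i\wedge j}$ on $[i-1,i)\times[j-1,j)$. Averaging $v$ over unit intervals shows that $\rho\le1$ if and only if $Z$ is positive semidefinite. Now apply Proposition \ref{prop:rho}.

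(c) Let $\theta_i^*=\max_{k\le i}\theta_k$. This is the largest off-diagonal entry in row $i$ of $A$; for $i=N$ we use $\theta_N\le\theta_{N-1}$. The row sum is $d_i+\sum_j\theta_{i\wedge j}$, so the B-matrix property gives
\[
d_i>\sum_j(\theta_i^*-\theta_{i\wedge j})\ge\sum_jD_{i\wedge j}\ge0 .
\]
Thus $Z$ is strictly diagonally dominant with positive diagonal, hence positive definite. \qed

\subsubsection{Proof of Proposition \ref{prop:DT}}

(a) We have $0\le D_i\le\omega_{i-1}$. Hence
\[
\sum_{i,j}D_{i\wedge j}x_ix_j\le\sum_{i,j\ge2}\Omega_{i-1,j-1}|x_i||x_j|\le d|x|^2,
\]
and Proposition \ref{prop:Z}(a) applies. If $\omega$ is concave, the coefficients $\theta_i=\theta_1-\omega_{i-1}$ and $d_i=d$, with $\theta_1>\omega_{N-1}$, satisfy \eqref{eq:DTclass}. For them $Z$ is block diagonal with blocks $d$ and $dI-\Omega$. Proposition \ref{prop:Z}(b) gives the converse.

(b) A quadratic form has a unique minimizer on an affine subspace exactly when it is positive definite on the parallel linear subspace. So we must show that $\C>0$ for each non-zero round trip $\zeta$. Put $u_i=|\zeta_i|$, $q_i=\theta_i-\theta_{i+1}$ and $q(E)=\sum_{i\in E}q_i$. By \eqref{eq:DT},
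\begin{equation}\label{eq:DTu}
2\C\ge d\sum_i(u_i-u_{i-1})^2-\sum_iq_iu_i^2 .
\end{equation}
Order $1,\dots,N-1$ by decreasing value of $u$, and let $E_k$ consist of the first $k$ indices. Then $u=\sum_k\delta_k\one_{E_k}$ with $\delta_k\ge0$, not all zero. Let $n_k$ be the number of maximal runs of consecutive integers in $E_k$. We have $1\le n_k\le\min(k,N-k)$, and $k-n_k$ is non-decreasing. Define
\[
T_k=\{k-n_k+1,\,k-n_k+3,\dots,k+n_k-1\}\subset\{1,\dots,N-1\},\qquad
x=\sum_k\delta_k\one_{T_k}\ne0 .
\]
We compare each sum in \eqref{eq:DTu} with a quadratic form in $x$.

Let $\partial E$ be the set of $i$ such that exactly one of $i-1$ and $i$ lies in $E$. Since the $E_k$ are nested, $|u_i-u_{i-1}|=\sum_k\delta_k\one_{\partial E_k}(i)$. The set $\partial E_k$ has $2n_k$ elements, and adding one index to $E$ changes $\partial E$ in two places. Therefore
\[
\#(\partial E_k\cap\partial E_l)\ge(n_k+n_l-|k-l|)^+\ge|J_k\cap J_l|,
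\]
where $J_k$ is the real interval $[k-n_k,k+n_k]$. The intervals $[j-1,j+1]$ with $j\in T_k$ tile $J_k$, and $M_{jj'}$ is the length of $[j-1,j+1]\cap[j'-1,j'+1]$. So $|J_k\cap J_l|=\one_{T_k}^\top M\one_{T_l}$, and
\[
\sum_i(u_i-u_{i-1})^2\ge x^\top Mx .
\]

Each run of $E_k$ has at most $k-n_k+1$ elements. For $k\le l$, all elements of $T_k$ and $T_l$ are at least $k-n_k+1$. By \eqref{eq:DTclass},
\[
q(E_k)\le n_k\,\omega_{k-n_k+1}\le\one_{T_k}^\top\Omega\one_{T_l}\qquad(k\le l).
\]
Hence $\sum_iq_iu_i^2=\sum_{k,l}\delta_k\delta_l\,q(E_{k\wedge l})\le x^\top\Omega x$. We conclude that $2\C\ge x^\top(dM-\Omega)x>0$.

For the converse we use the symmetric arrangement of \citet[Chapter X]{HLP}. Starting from $O_{N-1}=\{1,\dots,N-1\}$, delete alternately the smallest and the largest element to obtain $O_{N-2},\dots,O_0=\emptyset$. Put $q_i=\omega_j-\omega_{j-1}$ for the index $i\in O_j\setminus O_{j-1}$, and take $d_i=d$ and $\theta_1>\omega_{N-1}$. By concavity, any $k$ of the $q_i$ sum to at most $\omega_k$, so \eqref{eq:DTclass} holds. For any $x\ne0$, the round trip $\zeta=\sum_jx_j\one_{O_j}$ is non-zero. Distinct sets $O_j$ and $O_k$ have the same left end or the same right end exactly when $|j-k|=1$, so $\sum_i\xi_i^2=x^\top Mx$. Since $q(O_j)=\omega_j$, we get $2\C=x^\top(dM-\Omega)x$. Well-posedness forces this to be positive. \qed

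\subsection{Continuous time impact model}

For $\zeta\in H^1(0,T)$ with $\zeta_T=0$ and for $t<T$, put
\[
H_t=\int_t^T2\eta_s\dot\zeta_s^2\,ds,\qquad
G_t=\int_t^T(\theta_s-\theta_t)\,2\zeta_s\dot\zeta_s\,ds .
\]
Up to a factor $2$, these are the temporary cost and the gain from changes of $\theta$ after time $t$. We have
\begin{equation}\label{eq:split}
H_t-G_t=2\int_t^T(\eta\dot\zeta^2-\theta\zeta\dot\zeta)\,ds-\theta_t\zeta_t^2,
\qquad 2\C(\zeta)=\theta_0\zeta_0^2+H_0-G_0 .
\end{equation}

\subsubsection{Three lemmas}

The first lemma is standard.

\begin{lemma}\label{lem:basic}
The problem is well-posed if and only if $\C(\phi)>0$ for every non-zero round trip $\phi$. In that case $\zeta^\star\ge0$, and $\zeta^\star\in H^1$ is a locally Lipschitz function of $(Q,\theta,\eta)$ for the supremum norm. Moreover, along $\zeta=\zeta^\star$,
\begin{equation}\label{eq:foc}
2\eta_t\zeta_t\dot\zeta_t=G_t-H_t\qquad\text{for almost every }t.
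\end{equation}
Hence $\zeta^\star$ is non-increasing if and only if $G_t\le H_t$ for almost every $t$ along it.
\end{lemma}

\begin{proof}
A minimizer satisfies $\C(\zeta^\star+\phi)=\C(\zeta^\star)+\C(\phi)$ for round trips $\phi$, so uniqueness implies positivity. Conversely, give the round trips the inner product $\int\eta\dot\phi\dot\psi$. As in \eqref{eq:P}, $-2\int\theta\phi\dot\phi=\iint\theta_{s\wedge t}\dot\phi_s\dot\phi_t$. So $\C$ is the form of the identity plus a compact self-adjoint operator, and positivity implies coercivity. The Lax--Milgram theorem gives a unique minimizer. Coercivity persists under small uniform perturbations of the coefficients, and the linear equation for the minimizer then gives the Lipschitz dependence.

If $\zeta^\star_s=0$, then $\phi=\zeta^\star\one_{[s,T]}$ is a round trip and $\C(\zeta^\star)=\C(\zeta^\star-\phi)+\C(\phi)$. Optimality forces $\phi=0$. Thus $\zeta^\star\ge0$.

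Finally, let $h$ be bounded and $\psi_t=\int_0^th$. The first variation at $\zeta=\zeta^\star$ in the direction of the round trip $\zeta\psi$ vanishes:
\begin{align}
0&=\int_0^T\Bigl(2\psi(\eta\dot\zeta^2-\theta\zeta\dot\zeta)+h(2\eta\zeta\dot\zeta-\theta\zeta^2)\Bigr)dt\nonumber\\
&=\int_0^Th_t\bigl(2\eta_t\zeta_t\dot\zeta_t+H_t-G_t\bigr)dt.\label{eq:var}
\end{align}
The second equality uses Fubini's theorem and \eqref{eq:split}. This proves \eqref{eq:foc}. The last claim follows because $\zeta^\star\ge0$ is non-increasing exactly when its square is.
\end{proof}

We shall use the area formula \citep[Chapter 3]{Leoni}: if $u$ is absolutely continuous on a compact interval and $g$ is Borel, and either non-negative or bounded, then
\[
\int g(s)|\dot u_s|\,ds=\int_{\mathbb R}\ \sum_{s:\,u_s=y}g(s)\,dy .
\]
Apply it to $u=|\zeta|$ on $[t,T]$. Call $y>0$ \emph{regular} if $y\ne u_t$, the set $\{u=y\}$ is finite, and $\dot u$ exists and is non-zero on it. Almost every $y>0$ is regular: take first $g=1$, and then the indicator of the set where $\dot u$ vanishes or does not exist.

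For regular $y$, let $\mathcal I_t(y)$ be the finite set of pairs $(a,b)$ of endpoints of the components of $\{s\in[t,T]:u_s>y\}$. The points of $\{u=y\}$ with $\dot u<0$ are exactly the right endpoints. Those with $\dot u>0$ are exactly the left endpoints other than $t$.

\begin{lemma}\label{lem:level}
We have $\displaystyle G_t=\int_0^\infty2y\sum_{(a,b)\in\mathcal I_t(y)}(\theta_a-\theta_b)\,dy$.
\end{lemma}

\begin{proof}
Note that $\zeta\dot\zeta=u\dot u$, and use the area formula with $g(s)=2u_s(\theta_s-\theta_t)\operatorname{sign}\dot u_s$. A component contributes $2y(\theta_a-\theta_t)-2y(\theta_b-\theta_t)$. This is also correct when $a=t$, since the first term then vanishes.
\end{proof}

Given a clock and a modulus, define
\[
U_t=\int_0^\infty2y\sum_{(a,b)\in\mathcal I_t(y)}\omega(c_b-c_a)\,dy .
\]
Under \eqref{eq:mod}, Lemma \ref{lem:level} gives $G_t\le U_t$. The next lemma is the main step, and it does not involve $\theta$.

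\begin{lemma}\label{lem:sort}
Let $\zeta\in H^1(0,T)$ with $\zeta_T=0$, and let $t<T$. There are $r\in[0,L]$ and a non-increasing $f\in\mathcal H$ such that
\[
f(r)=|\zeta_t|,\qquad F_r(f)\le H_t,\qquad U_t\le P(f).
\]
Consequently,
\begin{equation}\label{eq:three}
U_t\le\Lambda H_t,\qquad
U_0\le\tfrac14\Lambda H_0\ \text{ if }\zeta_0=0,\qquad
U_0-H_0\le\Gamma Q^2\ \text{ if }\zeta_0=Q .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: change of clock.} Define $u$ on $[0,L]$ by $u(c_s-c_t)=|\zeta_s|$ for $s\in[t,T]$, and $u=0$ on $[L-c_t,L]$. The clock is bi-Lipschitz, so $u\in\mathcal H$ and
\[
\int_0^Lu'^2\,dx=\int_t^T\frac{\dot\zeta_s^2}{\dot c_s}\,ds\le H_t .
\]
Let $q=u(0)$ and $Y=\max u$. For $0<y<Y$, let $m(y)$ be the measure of $\{u>y\}$ and $n(y)\ge1$ its number of components. For almost every such $y$, the level set $\{u=y\}$ has $2n(y)-\one_{\{y<q\}}$ points. Put $\nu(y)=\int_0^yn$, so that $\nu(y)\ge y$. The area formula gives
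\begin{equation}\label{eq:V}
V(y):=\int_{\{u\le y\}}|u'|\,dx=2\nu(y)-y\wedge q\ \ge\ y .
\end{equation}
Each component of $\{u>y\}$ has length at most $m(y)$. Hence
\begin{equation}\label{eq:U}
U_t\le\int_0^Y2y\,n(y)\,\omega(m(y))\,dy\le\int_0^Y(\nu^2)'(y)\,\omega(m(y))\,dy .
\end{equation}

\emph{Step 2: sorting the trades by inventory level.} The map
\[
p(x)=|\{u>u(x)\}|+|\{x'\le x:u(x')=u(x)\}|
\]
preserves Lebesgue measure on $[0,L]$, as it does for every measurable $u$ \citep{Ryff}. So $\varphi\mapsto\int|u'|\,(\varphi\circ p)$ is a positive linear functional on $L^2(0,L)$ of norm at most $\|u'\|_2$. Let $w\ge0$ represent it, and set
\[
z(a)=\int_a^Lw\,dx=\int_{\{p>a\}}|u'|\,dx .
\]
Then $z\in\mathcal H$ is non-increasing and $\int z'^2\le\int u'^2$. We have $p\le m(y)$ on $\{u>y\}$ and $p\ge m(y)$ on $\{u\le y\}$, while $\{p=m(y)\}$ is a null set. Therefore $z(m(y))=V(y)$.

Since $z(0)=\int|u'|\ge q$ and $z(L)=0$, there is $r$ with $z(r)=q$. Define
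\[
f=\tfrac12(z+z\wedge q).
\]
This function is non-increasing. It equals $(z+q)/2$ on $[0,r]$ and $z$ on $[r,L]$. Thus $f(r)=q$ and $F_r(f)=\int z'^2\le H_t$. By \eqref{eq:V},
\begin{equation}\label{eq:fm}
f(m(y))=\tfrac12\bigl(V(y)+V(y)\wedge q\bigr)\ge\tfrac12\bigl(V(y)+y\wedge q\bigr)=\nu(y).
\end{equation}

\emph{Step 3: comparison of gains.} Fix $0\le\lambda<\omega(L)$. The set $\{\omega>\lambda\}$ is an interval with endpoints $a_\lambda$ and $L$. As $m$ is non-increasing, the $y\in(0,Y)$ with $\omega(m(y))>\lambda$ form an initial interval, possibly empty. On it $m(y)\ge a_\lambda$, so $\nu(y)\le f(a_\lambda)$ by \eqref{eq:fm}. Hence
\[
\int_0^Y(\nu^2)'(y)\,\one_{\{\omega(m(y))>\lambda\}}\,dy\le f(a_\lambda)^2=\int_{\{\omega>\lambda\}}(-f^2)'\,dx .
\]
Integrating over $\lambda$ and using \eqref{eq:U} gives $U_t\le P(f)$.

\emph{Step 4: the bounds \eqref{eq:three}.} The first follows from $P(f)\le\Lambda\int f'^2\le\Lambda F_r(f)$. If $t=0$ and $\zeta_0=0$, then $f$ vanishes on $[r,L]$. So $F_r(f)=4\int_0^Lf'^2$, which gives the second. If $t=0$ and $\zeta_0=Q$, then $r<L$ and $f/Q$ is admissible in the definition of $\Gamma$, which gives the third.
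\end{proof}

\subsubsection{Proof of Proposition \ref{prop:main}}

Recall that $G_t\le U_t$. For a round trip, \eqref{eq:split} and \eqref{eq:three} give $2\C\ge(1-\Lambda/4)H_0$. With Lemma \ref{lem:basic}, this proves (a).

On $\Xi(Q)$ the same formulas give $2\C\ge(\theta_0-\Gamma)Q^2$. To bound $\Gamma$, take an admissible pair $(r,f)$ and write $f=f_1+f_2$, with $f_1=(f-1)^+$ and $f_2=f\wedge1$. Let $a=(\int_0^rf'^2)^{1/2}$. Then $P(f_1)\le\Lambda a^2$ and $P(f_2)\le\omega(L)$. Since $\sqrt P$ is a seminorm,
\[
P(f)-F_r(f)\le\bigl(\sqrt\Lambda\,a+\sqrt{\omega(L)}\bigr)^2-4a^2\le\frac{4\omega(L)}{4-\Lambda}.
\]
This proves (b).

If $\Lambda\le1$, the problem is well-posed by (a), and $G_t\le U_t\le H_t$ for all $t$. Lemma \ref{lem:basic} gives (c). \qed

\subsubsection{Proof of Proposition \ref{prop:rho}}

Let $u=|\zeta|$. We use Lemma \ref{lem:level} with $\theta_a-\theta_b\le D_b$, then the area formula, and then $u_s\le\int_s^T\dot u^-$. This gives
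\[
G_t\le\int_t^T2D_su_s\dot u_s^-\,ds
\le\int_t^T\!\!\int_t^TD_{s\wedge s'}\,\dot u_s^-\dot u_{s'}^-\,ds\,ds'
\le\rho\int_t^T2\eta(\dot u^-)^2\,ds .
\]
If $\rho\le1$, it follows that $H_t-G_t\ge\int_t^T2\eta(\dot u^+)^2\ge0$. For $t=0$ and a non-zero round trip, the last integral is positive. By Lemma \ref{lem:basic}, the problem is strongly well-posed.

Conversely, suppose that the problem is strongly well-posed, that $\theta\le\theta_0$, and that $\theta$ is continuous at $0$. Along $\zeta^\star$ we have $G_t\le H_t$ for almost every $t$. Letting $t\to0$ gives $G_0\le H_0$. By \eqref{eq:split}, $\zeta^\star$ minimizes $H_0-G_0$ on $\Xi(Q)$. By homogeneity and continuity, $G_0\le H_0$ for every $\zeta$ with $\zeta_T=0$. Here $D=\theta_0-\theta$, so $G_0=\iint D_{s\wedge t}\dot\zeta_s\dot\zeta_t$. Hence $\rho\le1$.

For any decay modulus, $0\le D_t\le\omega(c_t)$. Writing $|v_t|=g(c_t)\dot c_t$, we get
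\[
\iint D_{s\wedge t}v_sv_t\le\iint\omega(x\wedge y)g(x)g(y)\le\Lambda\int_0^Lg^2=\Lambda\int_0^T\frac{v^2}{\dot c}\le\Lambda\int_0^T2\eta v^2 .
\]
So $\rho\le\Lambda$. Finally, $v_sv_t\le(v_s^2+v_t^2)/2$ shows that \eqref{eq:row} implies $\rho\le1$. \qed

\subsubsection{Proof of Proposition \ref{prop:sharp}}

Sufficiency and the lower bound on the cost are given by Proposition \ref{prop:main}. It remains to construct non-increasing profiles that show the converses.

By concavity, $\omega(h)=\omega(0+)+\int_0^h\omega'$ for $h>0$, with $\omega'\ge0$ non-increasing. Hence
\[
P(f)=\omega(0+)f(0)^2+\int_0^L\omega'f^2\,dx .
\]
For $r\in[0,L]$, let $p_r(x)=|2x-r|$ on $[0,r]$ and $p_r(x)=x$ on $[r,L]$. This map is continuous and preserves Lebesgue measure. Define a measure and a profile by
\[
\mu_r=\omega(0+)\,\delta_{r/2}+\omega'(p_r(x))\,dx,\qquad
\theta^r_t=\theta_0-\mu_r\bigl([0,c_t)\bigr).
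\]
The function $\omega'\circ p_r$ is equimeasurable with the non-increasing function $\omega'$. So an interval of length $h>0$ has $\mu_r$-measure at most $\omega(h)$, and $\theta^r\in\mathcal K$.

For $f\in\mathcal H$, consider $\zeta_t=f(p_r(c_t))$, which has $\zeta_0=f(r)$ and $\zeta_T=0$. Since $\dot c=1/(2\eta)$, we have $H_0=F_r(f)$. For the profile $\theta^r$, Fubini's theorem gives $G_0=\int(f\circ p_r)^2d\mu_r=P(f)$. Therefore
\begin{equation}\label{eq:ext}
2\C(\zeta)=\theta_0f(r)^2+F_r(f)-P(f).
\end{equation}

(a) Take $r=L$ and let $f$ attain $\Lambda$. Then $\zeta$ is a non-zero round trip with $2\C(\zeta)=4-\Lambda$. If $\Lambda\ge4$, the problem is not well-posed, by Lemma \ref{lem:basic}.

(b) Apply \eqref{eq:ext} to $Qf$, where $(r,f)$ runs through a maximizing sequence for $\Gamma$.

(c) Let $\Lambda>1$ and take $\theta_t=\theta_0-\omega((c_t-\varepsilon)^+)$ with $0<\varepsilon<L$. This profile lies in $\mathcal K$, because a concave modulus is subadditive, and it is continuous at $0$. The substitution $v_t=g(c_t-\varepsilon)\dot c_t$ for $c_t>\varepsilon$ shows that its $\rho$ is the largest eigenvalue of $\omega(x\wedge y)$ on $L^2(0,L-\varepsilon)$. This tends to $\Lambda$ as $\varepsilon\to0$. For small $\varepsilon$ we have $\rho>1$, and by Proposition \ref{prop:rho} the problem is not strongly well-posed. \qed

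\subsubsection{Proof of Proposition \ref{prop:random}}

Let $\zeta$ be an adapted liquidation strategy or round trip with $\E\int\dot\zeta^2<\infty$. We first show that
\begin{equation}\label{eq:cond}
\E[\one_BG_t]\le\E[\one_BU_t]\qquad(t<T,\ B\in\mathcal F_t).
\end{equation}
For $y>0$, set $\tau_0=t$ and
\[
\sigma_k=\inf\{s\ge\tau_{k-1}:|\zeta_s|>y\}\wedge T,\qquad
\tau_k=\inf\{s\ge\sigma_k:|\zeta_s|<y\}\wedge T .
\]
These are stopping times, and they remain so when redefined as $T$ outside $B$. If $y$ is regular for a path, the pairs $(\sigma_k,\tau_k)$ with $\sigma_k<T$ list $\mathcal I_t(y)$, and all others equal $(T,T)$. Apply \eqref{eq:stop} to each redefined pair, sum over $k$, and integrate against $2y\,dy$. Fubini's theorem applies because $\theta$ and $\omega$ are bounded and
\[
\E\int_0^\infty2y\,\#\mathcal I_t(y)\,dy\le\E\int_0^T2|\zeta\dot\zeta|\,ds<\infty .
\]
With Lemma \ref{lem:level}, this proves \eqref{eq:cond}.

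The bounds \eqref{eq:three} hold path by path. With \eqref{eq:cond} at $t=0$, they give $\E\,\C(\phi)\ge(1-\Lambda/4)\,\E\int\eta\dot\phi^2$ on the Hilbert space of adapted round trips. For $\Lambda<4$, the Lax--Milgram theorem gives a unique optimum. In the same way, $2\,\E\,\C\ge(\theta_0-\Gamma)Q^2$ for all liquidation strategies.

Let $\Lambda\le1$ and let $\zeta$ be the optimum, with a progressively measurable version of $\dot\zeta$. For bounded progressively measurable $h$, the process $\zeta_t\int_0^th$ is an admissible round trip, so \eqref{eq:var} holds in expectation. Choose $h_t=\one_{\{\zeta_t\dot\zeta_t>0\}}$. By \eqref{eq:cond} and \eqref{eq:three}, $\E[h_t(H_t-G_t)]\ge0$ for every $t<T$. Hence
\[
\E\int_0^T2\eta_t(\zeta_t\dot\zeta_t)^+\,dt\le0 .
\]
So $\zeta^2$ is almost surely non-increasing. Since $\zeta$ is continuous and starts at $Q>0$, it is non-increasing too. \qed

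\end{document}
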